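# An $O(\sqrt{k}\log^4 k)$-Approximation for $k$-stage Stochastic Shortest Path and Steiner Forest Problems on Explicit Scenario Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider network design in undirected graphs when connectivity demands are revealed over $k$ stages. The scenario tree is listed explicitly, and at each of its nodes all edge costs are inflated by a common factor. For the $k$-stage stochastic Steiner forest problem in this model, we give a randomized $O(\sqrt k\log^4 k)$-approximation. To our knowledge, the best earlier ratios depending only on $k$ were $O(k)$ for the shortest path and Steiner tree problems, and $2^{O(k)}$ for Steiner forest. We also obtain an $O(\sqrt K\log^4 K)$-approximation for offline Steiner forest leasing with $K$ lease types whose prices are proportional to the edge costs.

Our algorithm does not build the network stage by stage. It first solves a covering problem, in which every terminal must have a sufficiently large piece of network nearby at every distance scale. This costs only $O(\log^3 k)$ times the optimum. It then connects the pieces, using random copies of later pieces in earlier stages. Only this second step loses a power of $k$.

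## 1 Introduction

In this paper, we ask how the approximability of stochastic network design depends on the number of stages. A planner buys edges while learning gradually which pairs of vertices must be connected. Early purchases are cheap but may go unused, and late purchases are better informed but expensive.

With two stages, constant factors are known. For example, Golovin et al. [7] give a 6.78-approximation for the stochastic shortest path problem. They use an LP to assign a radius to each terminal, select terminals with disjoint balls, and join these to the root in the first stage. They close by asking how far such techniques extend when scenarios contain sets of terminals.

With $k$ stages, the algorithms of Gupta et al. [11] and Hayrapetyan et al. [12] for Steiner tree extend the network once per stage. Each extension may cost a constant times the whole optimum, which gives a ratio of $O(k)$. We show that this linear loss can be avoided, even when scenarios are arbitrary sets of pairs.

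### 1.1 Model and Notations

The input contains a connected undirected graph $G=(V,E)$ with nonnegative edge costs $c$. It also contains an explicitly listed *scenario tree* with at most $k\ge2$ nodes on each root-to-leaf path. We speak of *vertices* of $G$ and *nodes* of the scenario tree. We write $b\preceq a$ if $b$ is $a$ or an ancestor of $a$, and $b\prec a$ if moreover $b\neq a$.

Node $a$ is reached with probability $p_a$, and an edge $e$ bought there costs $\sigma_a c(e)$. The *weight* of $a$ is $w_a=p_a\sigma_a$. We assume only that the weights are positive. Each node has a possibly empty set $D_a$ of demand pairs.

**Stochastic Steiner forest problem, $(\Pi_{SF})$.** We choose an edge set $E_a$ for every node so as to solve

$$
\min\ \sum_a w_a\,c(E_a)\quad\text{s.t.}\quad \bigcup_{b\preceq a}E_b \text{ connects each pair in } D_a,\ \text{ for every } a. \tag{1.1}
$$

Let $\mathsf{OPT}$ be the optimal value.

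**Stochastic Steiner tree and shortest path problems.** In the Steiner tree problem, every pair contains a fixed vertex $r$. In the shortest path problem, in addition, each leaf has one pair and the other nodes have none. For $k=2$, this is the problem in Section 5 of [7].

We contract edges of cost zero and rescale, so that the shortest-path metric $d$ has minimum nonzero distance 1. Let $B(u,t)=\{y:d(u,y)\le t\}$, and let $\delta(S)$ be the set of vertex pairs with exactly one member in $S$. To *link* two vertex sets at a node is to buy a shortest path between them there. Throughout,

$$L=\lceil\log_2k\rceil,\qquad \Theta=\{2^{-i}:0\le i\le L+1\}.$$

### 1.2 Our Contributions

All guarantees are in expectation. Running times are polynomial in expectation, with $k$ part of the input.

1. We give an $O(\sqrt k\log^4k)$-approximation for $\Pi_{SF}$ on an explicit scenario tree (Theorem 5.1). As far as we know, no ratio $o(k)$ independent of the graph was known, even for the shortest path problem. For Steiner forest, the previous ratio of this kind was $2^{O(k)}$ [9].

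2. In the same model, if the largest distance is $\Delta$ times the smallest nonzero one, we obtain the ratio $O(\log^5k\cdot\log(2\Delta))$ (Corollary 5.2).

3. We give an $O(\sqrt K\log^4K)$-approximation for offline Steiner forest leasing with $K$ lease types and prices proportional to edge costs (Corollary 5.3). Anthony and Gupta [2] obtained $O(K)$ for Steiner tree leasing.

Two difficulties shape the algorithm. First, one long path can help terminals at arbitrarily many distance scales, so the scales cannot be treated separately. Our covering problem pays for such a path once. Second, a short path bought early may have to be joined to longer paths in many later scenarios. If those scenarios have small total weight, we join it to all of them. If they have large total weight, then probably one of the longer paths has been copied to the early stage, and one link suffices. Balancing these two cases gives $\sqrt k$.

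Our constants are large, and we do not improve the known two-stage ratios.

### 1.3 Related Work

Gupta et al. [10] introduced boosted sampling for two-stage problems, and extended it in [11] to a $2k$-approximation for $k$-stage Steiner tree. Hayrapetyan et al. [12] also obtained $O(k)$. Gupta and Kumar gave a constant factor for two-stage Steiner forest [8], and later the ratio $2^{O(k)}$ for $k$ stages [9]. The sampling algorithms need only sample access to the distribution, whereas we need the scenario tree. Random tree embeddings [5] give $O(\log|V|)$ for any $k$, which remains the better bound when $k$ is large compared with $\log^2|V|$. Byrka and Srinivasan [3] obtained ratios independent of $k$ for problems such as set cover and vertex cover.

We use several known ideas. Buying a random sample of future needs comes from boosted sampling [10, 11]. Lemma 2.1 is a Vitali covering argument. Lemma 3.1 combines the selection of disjoint balls, as in [7], with moat packings [1, 6]. Lemma 4.1 adapts the random shifts of Linial and Saks [13] and Miller et al. [15], together with the rule of Elkin and Neiman [4] that links a point to all nearly best centers.

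**Outline.** Section 2 defines the covering problem and its relaxation, and Section 3 rounds the relaxation. Section 4 connects the resulting pieces. Section 5 derives the approximation guarantees.

## 2 A Covering Relaxation

A *scale* is a number $2^i$ with integer $i\ge-5$.

**Definition 1** For each node $a$, each pair $\{u,v\}\in D_a$ and each scale $t\le d(u,v)$, we create two *requests*, $(a,u,t)$ and $(a,v,t)$. We write a request as $\rho=(a_\rho,u_\rho,t_\rho)$.

**Definition 2** A *piece* $Q$ consists of a node $a_Q$, a scale $s_Q$ called its *size*, and a nonempty sequence of vertices whose consecutive distances sum to less than $s_Q$. Its cost is $\mathrm{cost}(Q)=w_{a_Q}s_Q$. It *serves $\rho$ at radius $R$* if

$$a_Q\preceq a_\rho,\qquad s_Q\ge t_\rho,\qquad d(u_\rho,Q)\le R\,t_\rho .$$

A piece may be much shorter than its size, and may be a single vertex. The size acts as a budget for linking it later.

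We seek a cheap family of pieces serving all requests at a constant radius. In the following LP, $f_{\rho,b}$ is the extent to which node $b\preceq a_\rho$ serves $\rho$. The variable $x^b_{yz}$ buys the vertex pair $yz$ at $b$, and $q^b_{y,t}$ places a budget $t$ at vertex $y$. Here $t$ ranges over the scales of requests. Put

$$\Lambda_b=\sum_{yz}d(y,z)\,x^b_{yz}+\sum_{y,t}t\,q^b_{y,t}.$$

The LP is

$$
\begin{aligned}
z_{LP}=\min\ &\sum_b w_b\Lambda_b\\
\text{s.t. }&\sum_{b\preceq a_\rho}f_{\rho,b}=1 &&\forall\rho,\\
&x^b(\delta(S))+\sum_{y\in S}q^b_{y,t_\rho}\ge f_{\rho,b}&&\forall\rho,\ b\preceq a_\rho,\ S\supseteq B(u_\rho,t_\rho),\\
&x,q,f\ge0 .
\end{aligned}\tag{2.1}
$$

It has polynomially many variables, and its cut constraints can be separated by minimum cut computations. Hence it can be solved in polynomial time.

**Lemma 2.1** $z_{LP}\le24(L+2)\cdot\mathsf{OPT}$.

*Proof* Let $(E_b^*)$ be an optimal solution of (1.1). For a request $\rho=(a,u,t)$, fix a simple path in $\bigcup_{b\preceq a}E^*_b$ from $u$ to the other end of a demand that created $\rho$. Label each of its edges with one node $b\preceq a$ that buys it. Walk along this path for length exactly $t$, possibly stopping inside an edge. Let $V_\rho\subseteq B(u,t)$ be the set of vertices visited, and let $\varphi_{\rho,b}$ be the fraction of the walk labelled $b$.

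Fix a node $b$ and $\theta\in\Theta$, and consider the class of requests with $\theta\le\varphi_{\rho,b}<2\theta$. Scan the class by nonincreasing scale. Keep $\rho$ if $V_\rho$ is disjoint from the vertex sets kept so far. A walk that enters an edge visits one of its endpoints, so at most two kept walks enter any edge. Therefore

$$\theta\sum_{\rho\text{ kept}}t_\rho\le2c(E^*_b).\tag{2.2}$$

For each kept $\rho$, add $4\theta$ to $x^b$ on all consecutive vertex pairs of its walk. Also add $4\theta$ to $q^b_{u_\rho,t}$ for every scale $t\le t_\rho$. This increases $\Lambda_b$ by at most $12\theta t_\rho$. By (2.2), the class contributes at most $24c(E_b^*)$ to $\Lambda_b$. Each node has $L+2$ classes, which gives the claimed cost.

It remains to choose $f$. Let $\rho$ belong to the class $(b,\theta)$, and let $S\supseteq B(u_\rho,t_\rho)$. Some kept $\rho'$ with $t_{\rho'}\ge t_\rho$ has $V_{\rho'}\cap V_\rho\ne\emptyset$, so its walk meets $S$. Either $u_{\rho'}\in S$, or that walk has a consecutive pair in $\delta(S)$. In both cases the left side of the cut constraint is at least $4\theta>2\varphi_{\rho,b}$.

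The nodes with $\varphi_{\rho,b}<2^{-L-1}$ account for at most half of the walk. Set $f_{\rho,b}=0$ on these nodes, and normalize $\varphi_{\rho,b}$ to sum to 1 on the others. Then $f_{\rho,b}\le2\varphi_{\rho,b}$, so the solution is feasible. □

## 3 Rounding the Relaxation

Fix an optimal solution of (2.1).

### 3.1 Special Case: A Single Node

Fix a node $b$, a number $\theta>0$, and a set $\mathcal R$ of requests with $f_{\rho,b}\ge\theta$. We serve $\mathcal R$ using pieces at $b$. We first select some requests as *anchors* (Figure 1). These will pay for all the pieces.

> **Algorithm $\mathcal A_{\mathsf{Anchor}}$**
>
> Scan $\mathcal R$ by nondecreasing scale. For the current request $\rho=(a,u,t)$:
>
> 1. Give a vertex pair $yz$ auxiliary length 0 if $y,z\in B(u_\alpha,4t_\alpha)$ for some earlier anchor $\alpha$, and $d(y,z)$ otherwise. Let $d_\rho$ be the resulting shortest-path distance.
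> 2. Make $\rho$ an anchor if both of the following hold:
>    - (i) no earlier anchor $\alpha$ has $t_\alpha=t$ and $d(u,u_\alpha)\le6t$;
>    - (ii) $d_\rho(B(u,t),y)\ge t$ for every $y\notin B(u,3t)$.

**Fig. 1** Selecting anchors

**Lemma 3.1** *The scales of the anchors sum to at most $5\Lambda_b/\theta$.*

*Proof* For an anchor $\alpha=(a,u,t)$, define $\pi_\alpha(y)=\min\{t,\ d_\alpha(B(u,t),y)\}$. For $0\le\lambda<t$, the set $\{y:\pi_\alpha(y)\le\lambda\}$ contains $B(u,t)$. By (ii), it is contained in $B(u,3t)$. Integrating its cut constraint over $\lambda$ gives

$$\theta t\le\sum_{yz}x^b_{yz}\,|\pi_\alpha(y)-\pi_\alpha(z)|+t\sum_{y\in B(u,3t)}q^b_{y,t}.\tag{3.1}$$

We sum (3.1) over the anchors. By (i), the balls $B(u_\alpha,3t_\alpha)$ of any one scale are disjoint, so each $q$-variable appears at most once.

Now fix a pair $yz$. The difference $|\pi_\alpha(y)-\pi_\alpha(z)|$ is at most $\min\{t_\alpha,d(y,z)\}$. It vanishes unless $y$ or $z$ lies in $B(u_\alpha,3t_\alpha)$, so at most two anchors of each scale contribute. The scales below $d(y,z)$ therefore contribute at most $4d(y,z)$ in total.

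If an anchor with $t_\alpha\ge d(y,z)$ contributes, then both $y$ and $z$ lie in $B(u_\alpha,4t_\alpha)$. The difference then vanishes for all later anchors. Hence the total coefficient of $x^b_{yz}$ is at most $5d(y,z)$. □

**Lemma 3.2** *In polynomial time we can find pieces at $b$, of total size at most $160\Lambda_b/\theta$, that serve every request of $\mathcal R$ at radius 7.*

*Proof* We assign to each $\rho=(a,u,t)\in\mathcal R$ a sequence of distinct anchors, called its *sponsors*. With $T$ denoting the sum of their scales, we require:

- (a) $T\ge t/8$;
- (b) $d(u,u_\alpha)\le7t$ for every sponsor $\alpha$;
- (c) the sequence of their centers $u_\alpha$ has length less than $16T$.

An anchor sponsors itself. A request that fails (i) has as its only sponsor an anchor witnessing the failure.

Any other request fails (ii). So there is a path of auxiliary length less than $t$ from $B(u,t)$ to the complement of $B(u,3t)$. Shorten it until only its last vertex is outside $B(u,3t)$ and no ball $B(u_\alpha,4t_\alpha)$ of an earlier anchor contains two of its steps. The latter is possible because the portion spanned by two such steps can be replaced by one step of auxiliary length zero.

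For each zero-length step, take as a sponsor one earlier anchor whose ball contains it. The true length of the path is more than $2t$ and less than $t+8T$, which proves (a). Each step starts in $B(u,3t)$, and $t_\alpha\le t$, which proves (b). Visiting the centers in order takes length less than $t+8T\le16T$, which proves (c).

Now scan $\mathcal R$ by nonincreasing scale. If the current request is not yet served at radius 7, create a piece at $b$ from the centers of its sponsors. Its size is the smallest scale that is at least $16T$. This size lies between $t$ and $32T$, so the piece serves the request.

No anchor is used for two pieces. Otherwise the first piece would already have served the second request, by (b) and the order of the scan. Lemma 3.1 now bounds the total size by $32\cdot5\Lambda_b/\theta$. □

### 3.2 General Scenario Trees

For every node $b$ and every $\theta\in\Theta$, apply Lemma 3.2 to the requests with $\theta\le f_{\rho,b}<2\theta$. Call the resulting pieces *candidates*, and let $\theta_Q$ be the value of $\theta$ that produced $Q$. Since $\sum_{\theta\in\Theta}1/\theta\le8k$,

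$$\sum_Q\theta_Q\,\mathrm{cost}(Q)\le160(L+2)\,z_{LP},\qquad\sum_Q\mathrm{cost}(Q)\le1280k\,z_{LP}.\tag{3.2}$$

For a request $\rho$ and each $b$ with $f_{\rho,b}\ge2^{-L-1}$, choose one candidate from the corresponding class that serves $\rho$ at radius 7. Let $X(\rho)$ be the set of these candidates. The omitted values $f_{\rho,b}$ sum to at most $1/2$, so

$$\sum_{Q\in X(\rho)}\theta_Q\ge\tfrac14.\tag{3.3}$$

Independent rounding can now serve each request with probability $1-k^{-3}$. This alone is not enough, because the number of requests is not bounded in terms of $k$. We need a cheap way to repair the failures, for which we make three deterministic choices.

- The *guide* of $\rho$ is a member of $X(\rho)$ of smallest size.
- The *home* of $\rho$ is the deepest node holding a member of $X(\rho)$. We call that member $Q_\rho$.
- The *interval* $J_\rho$ locates $\rho$ on its guide $\Gamma$. Give each entry of $\Gamma$ a *position* in $[0,s_\Gamma)$, namely the length of the sequence up to that entry. Choose an entry within distance $7t_\rho$ of $u_\rho$. Let $J_\rho$ be the interval $[it_\rho,(i+1)t_\rho)$, with $i$ an integer, that contains its position.

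Intervals on the same guide $\Gamma$ lie in $[0,s_\Gamma)$, and any two are nested or disjoint.

The following operation is used both here and in Section 4.

**Definition 3** To *$M$-copy* a family of pieces, consider every piece $Q$ and every node $b\preceq a_Q$ independently. With probability $\min\{1,\ w_{a_Q}/(Mw_b)\}$, create at $b$ a *copy* with the vertices and size of $Q$.

The copies of $Q$ have expected total cost at most $(k/M)\,\mathrm{cost}(Q)$. For nonnegative numbers $\mu$ and $\mu_i$ we will also use

$$1-\min\{1,\mu\}\le e^{-\mu},\qquad\sum_i\mu_i\,e^{-(\mu_1+\dots+\mu_i)}\le\int_0^\infty e^{-y}\,dy=1.\tag{3.4}$$

> **Algorithm $\mathcal A_{\mathsf{Cover}}$**
>
> 1. Select each candidate $Q$ independently with probability $\min\{1,12L\theta_Q\}$.
> 2. Independently of Step 1, $k^2$-copy the family of all candidates.
> 3. Say that a request *fails* if no selected candidate and no copy serves it at radius 22. For each guide $\Gamma$ and home $b$, consider the intervals of the failed requests with that guide and home. For each maximal such interval $J$, create a *repair piece* at $b$ of size $|J|$, consisting of the entries of $\Gamma$ with positions in $J$.
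> 4. **Return** the selected candidates, the copies and the repair pieces.

**Fig. 2** Algorithm for the covering problem

Every failed request is served at radius 7 by a repair piece.

**Lemma 3.3** *The expected cost of the repair pieces taken from a guide $\Gamma$ is at most $\mathrm{cost}(\Gamma)/k$.*

*Proof* Let $a=a_\Gamma$ and fix $\tau\in[0,s_\Gamma)$. Call a request *relevant* if its guide is $\Gamma$ and its interval contains $\tau$. Let $b_1,\dots,b_m$ be the distinct homes of relevant requests. Each satisfies $a\preceq b_i$. Let $\rho_i$ be a relevant request of smallest scale with home $b_i$. Number the homes so that $t_{\rho_1}\le\dots\le t_{\rho_m}$.

Consider a relevant request $\rho$ with home $b_i$, and any $j\le i$. Then $t_{\rho_j}\le t_\rho$ and $J_{\rho_j}\subseteq J_\rho$. By the choice of the guide, every $Q\in X(\rho_j)$ has size at least $s_\Gamma\ge t_\rho$. Going from $u_\rho$ to $\Gamma$, along $\Gamma$ within $J_\rho$, on to $u_{\rho_j}$, and finally to $Q$ gives

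$$d(u_\rho,Q)\le7t_\rho+t_\rho+7t_{\rho_j}+7t_{\rho_j}\le22t_\rho.$$

Thus no relevant request with home $b_i$ fails if either of the following happens:

- a member of $X(\rho_i)$ is selected in Step 1;
- one of $Q_{\rho_1},\dots,Q_{\rho_i}$ is copied to $a$ in Step 2.

Indeed, in both cases the piece lies at a node $\preceq b_i\preceq a_\rho$.

By (3.3), the first event has probability at least $1-e^{-3L}\ge1-k^{-3}$. The pieces $Q_{\rho_j}$ are distinct, since they lie at distinct nodes. Put $\mu_j=w_{b_j}/(k^2w_a)$. By independence and (3.4),

$$\sum_iw_{b_i}\Pr[\text{a relevant request with home }b_i\text{ fails}]\le k^{-3}\cdot k^2w_a\sum_i\mu_ie^{-(\mu_1+\dots+\mu_i)}\le\frac{w_a}k.$$

For each home, the total size of the repair pieces is the measure of the union of the failed intervals. Integrating over $\tau$ proves the lemma. □

**Theorem 3.4** *Algorithm $\mathcal A_{\mathsf{Cover}}$ returns pieces that serve every request at radius 22. Their expected cost is $O(\log^3k)\cdot\mathsf{OPT}$.*

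*Proof* By (3.2), Step 1 has expected cost $O(L^2)\,z_{LP}$. Steps 2 and 3 each have expected cost at most $\frac1k\sum_Q\mathrm{cost}(Q)=O(z_{LP})$. Now apply Lemma 2.1. □

## 4 Connecting the Pieces

Call two pieces $P,Q$ *close* if $d(P,Q)\le66\min\{s_P,s_Q\}$. We say that vertices are *connected at $a$* if the edges bought at the nodes $b\preceq a$ connect them. Given any family of pieces, we want close pieces to be connected at $a$ whenever both lie on the path from the root to $a$.

### 4.1 Special Case: A Single Scale

A *point* is a vertex placed at a node, and its weight is the weight of that node.

**Lemma 4.1** *Given points of total weight $W$ and a number $D>0$, we can buy edges of expected cost $O(\log^2k)\,DW$ with the following property. Any two points at nodes $b\preceq a$ and within distance $D$ of each other are connected at $a$.*

*Proof* Rescale so that $D=1$. For each depth $j\in\{1,\dots,k\}$, draw an independent integer $\xi_j\ge0$ with $\Pr[\xi_j\ge i]=2^{-i}$. Let $\xi=\max_j\xi_j$.

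Consider a point $p$ and a depth $j$ not exceeding its own. Let $d_j(p)$ be the distance from $p$ to the nearest point held by the depth-$j$ node on its root path, or $\infty$ if there is none. Define

$$h_j(p)=\xi_j-d_j(p),\qquad m_j(p)=\max\{0,h_1(p),\dots,h_j(p)\},\qquad m_0(p)=0.$$

We buy two kinds of links.

- Whenever $h_j(p)\ge m_{j-1}(p)-2$, the node of $p$ links $p$ to that nearest point at depth $j$. This link has length at most $\xi+2$.
- Each node buys a spanning forest of the graph that joins its own points at distance at most $2\xi+5$.

Let $p'$ at $b$ and $p$ at $a\succeq b$ be within distance 1. Choose $j$ maximizing $h_j(p')$. The maximum is nonnegative, because $d_j(p')=0$ at the depth of $b$. So $p'$ has a link at depth $j$. Up to the depth of $b$, the finite values of $h$ for $p$ and $p'$ differ by at most 1. Hence

$$h_j(p)\ge h_j(p')-1\ge m_{j-1}(p')-1\ge m_{j-1}(p)-2,$$

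and $p$ also has a link at depth $j$. The two links end at points of the same node, at distance at most $2(\xi+2)+1$. The forest of that node connects them.

For the cost, let $N\le k$ be the number of links of the first kind bought for $p$. Condition on $\xi_1,\dots,\xi_{j-1}$ and on a link being bought at depth $j$. The latter is a lower bound on $\xi_j$. With conditional probability at least $1/8$, this bound is exceeded by at least 3, and then $m_j(p)\ge m_{j-1}(p)+1$. Since $m_j(p)\le\xi$ for all $j$, we get $\mathbb E[N]\le8\,\mathbb E[\xi]$.

For every integer $i\ge0$ we have $\mathbb E[(\xi-i)^+]\le k2^{-i}$. Therefore $\mathbb E[\xi]\le L+1$, and

$$\mathbb E[N\xi]\le2L\,\mathbb E[N]+k\,\mathbb E[(\xi-2L)^+]=O(L^2).$$

Each forest has fewer edges than points. So the length charged to $p$ is at most $(N+1)(2\xi+5)$, whose expectation is $O(L^2)$. □

### 4.2 General Sizes

Call the given pieces *originals*, and let $Z$ be their total cost. For an original or a copy $P$, define

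$$\mathcal N(P)=\{Q\text{ original}:\ s_Q\ge4s_P,\ d(P,Q)\le66s_P\}.$$

The members of $\mathcal N(P)$ may lie at any nodes. In particular, a copy has the same set as its original. A *neighbor* of $P$ is a member of $\mathcal N(P)$ or a copy of one.

> **Algorithm $\mathcal A_{\mathsf{Link}}$**
>
> 1. $M$-copy the originals, where $M=\lceil\sqrt k\rceil L$.
> 2. For every piece, original or copy, link its consecutive vertices at its node.
> 3. For each scale $s$, apply Lemma 4.1 with $D=69s$ to the first vertices of all pieces of size $s$ or $2s$.
> 4. For every piece $P$:
>    - (a) If $P$ has an original neighbor at a node $\preceq a_P$, link $P$ to one such neighbor, at $a_P$.
>    - (b) If $P$ has a copied neighbor at a node $\preceq a_P$, link $P$ to one such neighbor, at $a_P$.
>    - (c) If (b) does not apply, link $P$ to every original neighbor $Q$ with $a_P\prec a_Q$, at $a_Q$. If $P$ is itself a copy, do the same for every copied neighbor $Q$ with $a_P\prec a_Q$.

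**Fig. 3** Algorithm for connecting the pieces

Step 4(c) does not link an original to deeper copies, because our cost bound does not cover such links. The next lemma shows that they are unnecessary.

**Lemma 4.2** *Any two close originals at nodes $\preceq a$ are connected at $a$.*

*Proof* Call a pair of pieces *exceptional* if one is an original, the other is a copy, and the copy lies strictly deeper in the scenario tree. We prove that every close, nonexceptional pair $P,Q$ at nodes $\preceq a$ is connected at $a$. Assume $s_P\le s_Q$, and use downward induction on $s_P$.

If $s_Q\le2s_P$, the first vertices of $P$ and $Q$ are within distance $(66+1+2)s_P$. Steps 2 and 3 connect the two pieces.

Otherwise $Q$ is a neighbor of $P$. Any other neighbor $Q_0$ of $P$ is close to $Q$, since

$$d(Q_0,Q)\le133s_P\le66\min\{s_{Q_0},s_Q\}.$$

Both have size at least $4s_P$. By induction, it therefore suffices to show that $P$ is linked, at a node $\preceq a$, either to $Q$ or to a neighbor $Q_0$ on the root path of $a$ for which the pair $Q_0,Q$ is not exceptional. There are three cases.

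- If $a_Q\preceq a_P$, Step 4(a) or 4(b) links $P$ to a neighbor $Q_0$ of the same kind as $Q$. Such a pair is not exceptional.
- If $a_P\prec a_Q$ and Step 4(b) applies, then $P$ is linked to a copy $Q_0$ strictly above $Q$. This pair is not exceptional either.
- If $a_P\prec a_Q$ and Step 4(b) does not apply, we use that $P,Q$ is not exceptional: $P$ is a copy or $Q$ is an original. So Step 4(c) links $P$ to $Q$ directly. □

**Lemma 4.3** *The expected cost of $\mathcal A_{\mathsf{Link}}$ is $O(\sqrt k\log k)\,Z$.*

*Proof* The originals and copies have expected total cost at most $(1+k/M)Z$. Each piece takes part in at most two applications of Lemma 4.1. Hence Steps 2, 3, 4(a) and 4(b) have expected cost $O(L^2)(1+k/M)Z$.

It remains to bound Step 4(c). Fix an original $P$ at node $a$. Every link made in that step for $P$ or for a copy of $P$ has length at most $66s_P$. So we bound the total weight of the nodes buying these links, counted with multiplicity.

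Let $b_1,\dots,b_m=a$ be the path from the root to $a$, and put

$$W_i=\sum_{Q\in\mathcal N(P):\ b_i\prec a_Q}w_{a_Q},\qquad\mu_i=\frac{W_i}{Mw_{b_i}}.$$

By (3.4), the probability that none of $b_1,\dots,b_i$ holds a copied neighbor of $P$ is at most $e^{-(\mu_1+\dots+\mu_i)}$. The links for $P$ itself therefore have expected weight at most

$$W_me^{-\mu_m}=Mw_a\,\mu_me^{-\mu_m}\le Mw_a.\tag{4.1}$$

For a copy of $P$ at $b_i$, three quantities matter:

- the copy exists with probability at most $w_a/(Mw_{b_i})$;
- there is no copied neighbor at $b_1,\dots,b_i$ with probability at most $e^{-(\mu_1+\dots+\mu_i)}$;
- the neighbors strictly below $b_i$ have expected total weight at most $(1+k/M)W_i$.

These depend on disjoint sets of random choices, because $P\notin\mathcal N(P)$. Multiplying them and summing over $i$, the links for all copies of $P$ have expected weight at most

$$\Big(1+\frac kM\Big)w_a\sum_i\mu_ie^{-(\mu_1+\dots+\mu_i)}\le\Big(1+\frac kM\Big)w_a,\tag{4.2}$$

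where the inequality is (3.4).

By (4.1) and (4.2), Step 4(c) has expected cost at most $66(M+1+k/M)Z$. The total is

$$O\big(M+L^2(1+k/M)\big)\,Z=O(\sqrt k\log k)\,Z.\qquad\square$$

## 5 Multi-stage Stochastic Steiner Forest Problem

Algorithm $\mathcal A_{\mathsf{SF}}$ solves (2.1), runs $\mathcal A_{\mathsf{Cover}}$, and passes all the returned pieces to $\mathcal A_{\mathsf{Link}}$ as originals.

**Theorem 5.1** *For an undirected graph and an explicit scenario tree with $k\ge2$ stages, Algorithm $\mathcal A_{\mathsf{SF}}$ returns a feasible solution of $\Pi_{SF}$ of expected cost $O(\sqrt k\log^4k)\cdot\mathsf{OPT}$. The same guarantee thus holds for the $k$-stage shortest path and Steiner tree problems.*

*Proof* The cost bound follows from Theorem 3.4 and Lemma 4.3.

For feasibility, fix $\{u,v\}\in D_a$ with $u\ne v$. For each scale $t\le d(u,v)$, let $P_t$ and $Q_t$ be originals serving $(a,u,t)$ and $(a,v,t)$ at radius 22. All of them lie at nodes $\preceq a$.

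- At the smallest scale, $22/32<1$, so $P_{1/32}$ contains $u$ and $Q_{1/32}$ contains $v$.
- We have $d(P_t,P_{2t})\le22t+44t$, and both sizes are at least $t$. So $P_t$ and $P_{2t}$ are close, as are $Q_t$ and $Q_{2t}$.
- At the largest scale, $d(u,v)<2t$, so $d(P_t,Q_t)\le46t$. These two pieces are close as well.

By Lemma 4.2 and Step 2 of $\mathcal A_{\mathsf{Link}}$, the vertices $u$ and $v$ are connected at $a$. □

When there are few scales, the copying in $\mathcal A_{\mathsf{Link}}$ can be avoided.

**Corollary 5.2** *In the setting of Theorem 5.1, suppose the largest distance is $\Delta$ times the smallest nonzero one. Then $\Pi_{SF}$ has a randomized $O(\log^5k\cdot\log(2\Delta))$-approximation.*

*Proof* Requests have $O(\log(2\Delta))$ distinct scales. For each piece $Q$ returned by $\mathcal A_{\mathsf{Cover}}$ and each request scale $t\le s_Q$, split $Q$ by position into at most $s_Q/t$ pieces of size $t$. This multiplies the cost by $O(\log(2\Delta))$. Each request is now served at radius 22 by a piece of exactly its own scale.

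The proof of Theorem 5.1 then uses only close pairs whose sizes differ by a factor of at most 2. Steps 2 and 3 of $\mathcal A_{\mathsf{Link}}$, run without copies, connect these pairs at a further factor of $O(\log^2k)$. □

In *offline Steiner forest leasing*, there are $K\ge2$ lease types. A lease of type $j$ on edge $e$ lasts $\ell_j$ days and costs $\gamma_jc(e)$, where $\gamma_j>0$. Each listed demand pair has a day on which it must be connected by leased edges. The following reduction is standard [2, 14].

**Corollary 5.3** *Offline Steiner forest leasing in undirected graphs has a randomized $O(\sqrt K\log^4K)$-approximation.*

*Proof* Round each $\ell_j$ down to a power of two $\lambda_j$, and keep only a cheapest type for each rounded length. The intervals $[i\lambda_j,(i+1)\lambda_j)$ that contain a demand day form a forest of depth at most $K$ under inclusion. Give each such interval the weight $\gamma_j$, and place each demand at the smallest interval containing its day.

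Each tree of this forest is an instance of (1.1). Solutions to these instances give a leasing solution of the same total cost. Conversely, a lease of type $j$ meets at most three intervals of length $\lambda_j$, so the optimum grows by a factor of at most 3. Apply Theorem 5.1 to each tree. □

## 6 Conclusions

We have shown that, on explicit scenario trees, the $k$-stage stochastic shortest path, Steiner tree and Steiner forest problems can be approximated within $O(\sqrt k\log^4k)$. The algorithm first decides where and when to spend, through a covering problem, and only then arranges connectivity.

We prove no lower bound, and we do not know whether a polylogarithmic or constant ratio is possible in general. The only polynomial loss in our analysis is the balance between the copying cost $k/M$ and the term $M$ in (4.1). A better ratio might come from choosing the links of Step 4(c) jointly, so that different scenarios share them. It also remains open whether a ratio sublinear in $k$ can be obtained from sample access alone.
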